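# A SHORT CONVERGENCE PROOF FOR HOFFMAN'S METHOD OF MINIMIZING CONCAVE FUNCTIONS OVER CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Hoffman's algorithm minimizes a concave function on $\mathbb R^n$ over a compact set defined by finitely many differentiable convex constraints, given a strictly feasible point. Her main theorem states that every limit point of the iterates is a global solution. A short, self-contained proof is given which takes no limit of the cutting planes and uses no estimate on them. It rests on one observation: a single open set lies in all of the enclosing polytopes. The proof also covers lower semicontinuous objective functions, provided the subproblems are solved exactly.

*Key words:* Concave Programming, Global Optimization, Outer Approximation, Supporting Hyperplane Method, Convergence.

## 1. Introduction

The problem under consideration is

$$
\mathrm P:\qquad \text{minimize } f(x)\quad\text{over } S=\{x\in\mathbb R^n: g_i(x)\le 0,\ i=1,\dots,m\}.
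$$

Here $f$ is concave on $\mathbb R^n$, each $g_i$ is convex and differentiable on $\mathbb R^n$, the set $S$ is compact, and a point $p$ is known with $g_i(p)<0$ for all $i$.

Hoffman [1] solves P by minimizing $f$ over a shrinking sequence of polytopes containing $S$. An infeasible minimizer $x^k$ is joined to $p$ by a segment, and a cut is made where this segment enters $S$. Cuts of this kind go back to Zoutendijk [8] and Veinott [7], and general convergence theories for them appear in Topkis [6] and in Horst and Tuy [2, Chapter II]. The main result of [1], its Theorem 2, is that every limit point $\bar x$ of $\{x^k\}$ solves P. The difficulty is to show that $\bar x$ is feasible.

Earlier proofs known to the author do this by controlling the cuts uniformly in $k$. Hoffman, after three lemmas, passes to a subsequence along which the iterates and step lengths converge and one constraint stays active. She then uses continuity of the gradients to form a limiting cut. Serrano, Schwarz and Gleixner [5], working with a linear objective, normalize the cuts, identify them as subgradient cuts for the gauge function of $S$, and appeal to the convergence theorem of Kelley [3]. The shortest route applies Kelley's type of estimate directly. One takes a bound $L$ for the gradients on $S$ and a margin $\delta=-\max_i g_i(p)$, derives $\delta\lambda_k\le L\|x^k-\bar x\|$ for the step length $\lambda_k$, and deduces that the boundary points approach $\bar x$ along a subsequence.

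The proof presented here needs no such control. Every enclosing polytope contains $\bar x$ and $S$, and hence contains a small copy of $S$ contracted towards $\bar x$. The segment from $p$ to a nearby iterate must pass through this copy. But the only points of that segment which survive the cut are feasible. So there are feasible points arbitrarily close to $\bar x$. No constants or norm inequalities occur, and the convergence of the step lengths becomes a corollary instead of a step in the proof.

Two ingredients are borrowed. The remark that a limit point lies in every enclosing polytope is standard in cutting plane theory. The contracted copy of $S$ is the device behind the line segment principle of convex analysis (Rockafellar [4, Theorem 6.1]). The contribution claimed is their use in place of the analysis of the cuts, which the author has not found in the literature.

Section 2 states the algorithm and proves the theorem. Section 3 gives an example showing the role of the interior point, and Section 4 treats the stopping tests. The proof does not depend on these last two sections.

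## 2. The algorithm

A concave function attains its minimum over a polytope at a vertex, so each subproblem below can be solved by comparing finitely many values. The way in which the vertices are generated has no bearing on convergence. As in Theorem 2 of [1], the iteration is studied without truncation by a tolerance.

**The algorithm** (Hoffman [1])

*Step 0:* Choose a polytope $S^0\supseteq S$.

*Step $k$ $(k\ge1)$:* Let $x^k$ minimize $f$ over $S^{k-1}$. If $x^k\in S$, stop. Otherwise let $\lambda_k$ be the least $\lambda\in[0,1]$ with $x^k+\lambda(p-x^k)\in S$, and put $z^k=x^k+\lambda_k(p-x^k)$. Since $z^k$ is a boundary point of $S$, there is an index $j$ with $g_j(z^k)=0$. Choose any such $j$, and set

$$
G_k(x)=\nabla g_j(z^k)^T(x-z^k),\qquad S^k=S^{k-1}\cap\{x: G_k(x)\le0\}.
$$

Go to step $k+1$.

Write $[a,b]$ for the segment joining $a$ and $b$. Everything needed about the cuts is contained in one lemma.

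**Lemma 1.** *For each $k\ge1$ at which a cut is made,*

$$
S\subseteq S^k\qquad\text{and}\qquad S^k\cap[x^k,p]\subseteq S. \tag{1}
$$

**Proof.** Since $g_j$ is convex and $g_j(z^k)=0$, we have $G_k\le g_j$. This gives the first inclusion by induction, and also $G_k(p)<0$. As $x$ runs from $x^k$ to $p$, the affine function $G_k$ vanishes at $z^k$ and ends negative, so it is positive before $z^k$. Hence $S^k\cap[x^k,p]\subseteq[z^k,p]\subseteq S$. ∎

**Theorem 1** (Hoffman [1, Theorem 2]). *Let $S$ and $p$ be as in Section 1. Let $f$ be concave on $\mathbb R^n$ or, more generally, real-valued and lower semicontinuous on $S^0$. If the algorithm stops, its last iterate solves* P. *Otherwise $\{x^k\}$ has limit points, and each of them solves* P.

(A real-valued concave function on $\mathbb R^n$ is continuous [4, Corollary 10.1.1], so the second hypothesis on $f$ includes the first.)

**Proof.** Since $S\subseteq S^{k-1}$, we have $f(x^k)\le f(x)$ for all $x\in S$. This settles the case in which the algorithm stops. Otherwise $\{x^k\}$ has limit points, because $S^0$ is compact. Let $x^k\to\bar x$ along a subsequence $K$. By lower semicontinuity, $f(\bar x)\le f(x)$ for all $x\in S$. It remains to show that $\bar x\in S$.

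Each $S^k$ is closed and contains all $x^l$ with $l>k$, so it contains $\bar x$. Fix $t\in(0,1)$. By convexity, each $S^k$ then contains the open set

$$
U=(1-t)\bar x+t\operatorname{int}S .
$$

Along $K$, the points $y^k=(1-t)x^k+tp$ converge to $y=(1-t)\bar x+tp\in U$. Thus for large $k\in K$,

$$
y^k\in U\cap[x^k,p]\subseteq S^k\cap[x^k,p]\subseteq S .
$$

Since $S$ is closed, $y\in S$. Letting $t\to0$ gives $\bar x\in S$. ∎

The proof uses nothing about the sets $S^k$ except that they are nested, compact and convex and satisfy (1), with $p\in\operatorname{int}S$. It therefore applies unchanged if several valid cuts are added along with $G_k$. It also applies if the convex functions $g_i$ are not differentiable and $\nabla g_j(z^k)$ is replaced by any subgradient, since $G_k\le g_j$ still holds.

## 3. An example

The interior point enters the proof of Theorem 1 only through the statement $y\in U$. The following example shows that (1) is not enough when $p$ lies on the boundary. In the plane, take

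$$
S=[0,1]\times[-1,0],\qquad p=(0,0),\qquad f(x)=-x_1-x_2,
$$

$$
S^k=\Big\{x:\ 0\le x_1\le2,\ \ -1\le x_2\le \frac{x_1}{k+1}\Big\},\qquad k=0,1,2,\dots
$$

These polytopes are nested and contain $S$. The minimizer of $f$ over $S^{k-1}$ is $x^k=(2,2/k)$. The segment $[x^k,p]$ consists of the points $(s,s/k)$ with $0\le s\le2$, and it meets $S^k$ only at $p$. Thus (1) holds for every $k\ge1$, and each new cut even supports $S$ at $p$. Nevertheless $x^k\to(2,0)\notin S$.

## 4. Computational considerations

In practice the iteration is truncated. Let

$$
u^k=\min\{f(p),f(z^1),\dots,f(z^k)\}
$$

be the best feasible value found by step $k$. Hoffman stops when $\|z^k-x^k\|$ or $u^k-f(x^k)$ falls below a tolerance $\varepsilon>0$. The proof above also shows that these tests are eventually met.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that the untruncated algorithm does not stop. Then $\lambda_k\to0$ and $\|z^k-x^k\|\to0$. If $f$ is continuous on $S^0$, in particular if it is concave on $\mathbb R^n$, then also $u^k-f(x^k)\to0$.*

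**Proof.** Suppose that $\lambda_k>t$ for some $t\in(0,1)$ and infinitely many $k$. Among these indices choose a subsequence $K$ along which $x^k$ converges. The proof of Theorem 1 gives $(1-t)x^k+tp\in S$ for large $k\in K$, so $\lambda_k\le t$, a contradiction. Hence $\lambda_k\to0$, and $z^k-x^k=\lambda_k(p-x^k)\to0$ because $S^0$ is bounded. Finally,

$$
f(x^k)\le\min_{x\in S}f(x)\le u^k\le f(z^k), \tag{2}
$$

and $f(z^k)-f(x^k)\to0$ by uniform continuity of $f$ on $S^0$. ∎

By (2), once $u^k-f(x^k)<\varepsilon$, the feasible point which attains $u^k$ has a value within $\varepsilon$ of the global minimum.
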